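# Identifying Latent Variable Models from Major Values: A Cube-Root Law for the Number of Indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

How many indicators must a discrete latent variable have before the observed distribution determines the causal model? The known worst-case answers either impose rank conditions or grow with the number of latent states. We answer the question under the major-value assumption of Asbeh and Lerner (2016): each latent state has its own most probable value of each indicator. If this value leads all others by a margin $\gamma$, then $\Theta(\gamma^{-1/3})$ indicators per latent are necessary and sufficient, **regardless of the cardinalities**. Specifically, if the cube roots of the margins of each latent's indicators sum to at least 81, the observed distribution determines the number of latents, their indicators, their cardinalities and all parameters. The latents may have any causal graph, and no rank or genericity condition is imposed. Conversely, with at most $(2/\gamma)^{1/3}-1$ indicators per latent, one observed distribution is generated faithfully by every graph on the latents. Assigning individual data points to latent states can require order $\gamma^{-2}$ indicators, so identification needs far fewer indicators than clustering. The proof rests on a new inequality of Brunn–Minkowski type for products of function spaces.

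**Keywords:** causal discovery, identifiability, major value, multiple indicator model, tensor decomposition

## 1. Introduction

A diagnosis, an attitude or the topic of a document is usually known only through fallible indicators. A multiple indicator model (MIM) gives each such latent variable several observed children and lets the latents influence one another. Before any algorithm can learn a latent variable model (LVM) of this kind, the observed distribution must determine it. For linear models, Silva et al. (2006) showed that three pure indicators per latent suffice.

For discrete models, most answers descend from the theorem of Kruskal (1977). Three indicators suffice when their conditional probability tables have full rank (Allman et al., 2009), and Chen et al. (2024) recover the graph among the latents under such a condition. If the rows of the tables are only known to be distinct, a latent with $k$ states needs $2k-1$ indicators in the worst case (Teicher, 1963; Tahmasebi et al., 2018; Vandermeulen and Scott, 2019; Gordon et al., 2023). Intermediate rank conditions give intermediate bounds (Sidiropoulos and Bro, 2000; Vandermeulen and Saitenmacher, 2022; Lovitz and Petrov, 2023). Other work restricts the latents or the response model (Gu, 2025; Lee and Gu, 2025; Zhang et al., 2026), or assumes that an oracle supplies the mixture components (Kivva et al., 2021).

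Asbeh and Lerner (2016) proposed a condition that a practitioner can judge more easily than a rank. Each state of a latent should have a unique most probable value of each indicator, its *major value*, and different states should have different major values. For a rater, this says that the correct category is the most frequent answer. Hu (2008) had used the same condition, together with full rank, to label latent states. Asbeh and Lerner use it without full rank. Their algorithm, LPCC, clusters the data and reads the model from *pairwise cluster comparisons* (PCC). It aims at a number of indicators that does not depend on the cardinalities. Their analysis takes the relevant clusters as given, and they leave the conditions for identification as an open problem.

In this study, we determine how many indicators the major-value assumption requires. Let $\gamma$ be the margin by which major values lead, and let $m^*(\gamma)$ be the number of indicators per latent that guarantees identification. We prove that

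$$\big\lfloor (2/\gamma)^{1/3}\big\rfloor\;\le\; m^*(\gamma)\;\le\;\big\lceil 81\,\gamma^{-1/3}\big\rceil . \tag{1}$$

When the indicators of a latent share one table, about $4.6\,\gamma^{-1/3}$ suffice. For example, 23 repeated ratings with margin $0.01$ identify a latent with any number of states. To our knowledge, no bound in terms of the margin alone has appeared before. The criterion of Lovitz and Petrov (2023), applied to the individual tables, can be made to give order $1/\gamma$, but not a smaller power (Section 4.5).

The new ingredients are two inequalities, Lemmas 4 and 5, which convert a margin into growth of dimension. Their proofs use four borrowed tools:

- Kneser's theorem for products of subspaces (Mirandola and Zémor, 2015; Lovitz and Petrov, 2023);
- the argument of Petridis (2012) for Plünnecke's inequality, of which Lecouvey (2014) gives linear versions;
- the rescaling of Barthe (1998) and Forster (2002); and
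- a double commutator, as in the localization formula for Schrödinger operators (Cycon et al., 1987).

The paper is organized as follows:

- **Section 2: Preliminaries to LVM identification** states the assumptions;
- **Section 3: Preliminaries to the cube-root law** shows how margins accumulate into full rank;
- **Section 4: Overview of identification** begins with an example and proves both bounds in (1);
- **Section 5: Discussion and future research** gives conclusions and limitations;
- **Appendix A** contains the longer proofs; and
- **Appendix B** explains the role of each assumption.

## 2. Preliminaries to LVM identification

We are given the exact joint distribution of finite-valued observed variables $O_1,\dots,O_N$. Everything else is unknown.

**Assumption 1** *There are latents $L_1,\dots,L_n$ with an arbitrary joint distribution $\pi$, whose support we denote by $\Omega$. Each $L_i$ has a finite set $S_i$ of at least two states, all of positive probability. Each $O_j$ is an indicator of exactly one latent $L_{i(j)}$, and*

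$$\Pr(O_1=o_1,\dots,O_N=o_N)=\sum_{\omega\in\Omega}\pi(\omega)\prod_{j=1}^N P_j(\omega_{i(j)},o_j), \tag{2}$$

*where $P_j(a,x)=\Pr(O_j=x\mid L_{i(j)}=a)$ is the table of $O_j$.*

This is a pure measurement model. Its *structural graph* is a directed acyclic graph (DAG) on the latents. If $\pi$ is Markov and faithful to this DAG, then $\pi$ determines its *pattern*, that is, its Markov equivalence class (Spirtes et al., 2000).

**Assumption 2** *No two latents are duplicates, meaning that each is a function of the other on $\Omega$.*

**Assumption 3** *In every table $P$, each row $a$ has a unique largest entry $p_a=P(a,x_a)$, and the major values $x_a$ of different rows are different.*

Assumption 3 is the part of Assumptions 6 and 7 of Asbeh and Lerner (2016) that concerns observed variables. We need none of their restrictions on the relations among the latents.

**Definition 1** *The margin of a table $P$ is $\gamma=\min_a\min_{x\ne x_a}\big(p_a-P(a,x)\big)$.*

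Deleting rows does not decrease the margin. A margin does not imply full rank: the table

$$\frac17\begin{pmatrix}4&3&0\\2&3&2\\0&3&4\end{pmatrix} \tag{3}$$

has margin $1/7$, although its middle row is the average of the other two.

**Definition 2** *Two models are the same if they differ only in the names of the latents and their states. We write $m^*(\gamma)$ for the least $m\geq 1$ with the following property: among models satisfying Assumptions 1–3 with at least $m$ indicators per latent and all margins at least $\gamma$, any two with equal observed distributions are the same.*

## 3. Preliminaries to the cube-root law

In this section, we consider one latent with state set $S$ and ask when the joint table of several indicators has full row rank. Section 3.1 restates the question in terms of function spaces, and Section 3.2 gives the inequality that exploits the margin. Sections 3.3 and 3.4 answer the question for repeated and for arbitrary indicators.

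### 3.1 Response spaces

Functions in $\mathbb R^S$ are multiplied pointwise. For subspaces $V$ and $W$, let $VW$ be the span of all products $vw$. Powers $V^j$ are defined accordingly, with $V^0$ the constants.

For $T\subseteq S$, let $W|_T$ be the space of restrictions to $T$, and let $W[T]$ be the space of members of $W$ that vanish outside $T$. Then

$$\dim W=\dim W[T]+\dim W|_{S\setminus T}. \tag{4}$$

The *support* of $W$ is the set of states at which some member is nonzero. We say that $W$ *splits* if $1_TW\subseteq W$ for some nonempty proper subset $T$ of $S$.

**Definition 3** *The response space of a table $P$ is the span $V\subseteq\mathbb R^S$ of its columns.*

The columns sum to one, so $1\in V$. Indicators with response spaces $V_1,\dots,V_m$ have a joint table with response space $V_1\cdots V_m$. We say that they *span* their latent if this product is $\mathbb R^S$.

**Lemma 1** *Let $V$ be the response space of a table with margin at least $\gamma$. For every $T\subseteq S$,*

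$$\dim V|_T\ge\sum_{a\in T}p_a\ge\gamma|T|.$$

*If $|T|\ge2$, then also $\dim V|_T\ge2$.*

**Proof** The matrix $(P(a,x_b))_{a,b\in T}$ is nonnegative, and its row sums are at most one because the $x_b$ are distinct. Its eigenvalues therefore have modulus at most one, so its trace is at most its rank. Its columns lie in $V|_T$, and $p_a\ge\gamma$. Finally, distinct rows of $P$ differ, so $V|_T$ contains a nonconstant function when $|T|\ge2$. ■

We quote the following form of Kneser's theorem.

**Lemma 2** (Mirandola and Zémor, 2015; Lovitz and Petrov, 2023) *If $V,X\subseteq\mathbb R^S$ both have support $S$ and $VX$ does not split, then $\dim VX\ge\dim V+\dim X-1$.*

This is Theorem 6 in the arXiv version of Lovitz and Petrov, applied to the evaluation functionals of $V$ and $X$ at the states.

We measure progress toward spanning on the worst subset of states.

**Definition 4** *The density of $W\subseteq\mathbb R^S$ is $\lambda(W)=\min_{\emptyset\ne T\subseteq S}\dim(W|_T)/|T|$.*

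**Lemma 3** *If $\lambda(W)>1/2$ and $\lambda(W')>1/2$, then $WW'=\mathbb R^S$.*

**Proof** Suppose that $c\neq0$ is orthogonal to $WW'$, and let $T$ be its support. The bilinear form $\sum_{a\in T}c(a)u(a)v(a)$ is nondegenerate on $\mathbb R^T$, and $W|_T$ is orthogonal to $W'|_T$ under it. Their dimensions thus sum to at most $|T|$, a contradiction. ■

### 3.2 Major values constrain chains of subspaces

From now on, orthogonality refers to the standard inner product.

**Lemma 4** *Let $V\subseteq\mathbb R^S$ be the response space of a table with margin at least $\gamma$. Let $Z_0\subseteq\dots\subseteq Z_J\subseteq\mathbb R^S$ satisfy $VZ_j\subseteq Z_{j+1}$ for $j<J$. Let $\Pi_j$ be the orthogonal projection onto $Z_j$, and put $H=\Pi_0+\dots+\Pi_{J-1}$. Then*

$$2\gamma\sum_{a\ne b}H(a,b)^2\;\le\;\sum_a p_a\,\Pi_J(a,a). \tag{5}$$

**Proof** Put $Q_0=\Pi_0$, $Q_j=\Pi_j-\Pi_{j-1}$ for $1\le j\le J$, and $Q_{J+1}=\mathrm{Id}-\Pi_J$. These are projections onto mutually orthogonal subspaces, they sum to the identity, and $H=\sum_jh_jQ_j$ with $h_j=\max(J-j,0)$.

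Let $f\in V$ be nonnegative, and put $M=\operatorname{diag}(f)$. Since $M$ is symmetric and maps $Z_j$ into $Z_{j+1}$ for $j<J$, we have $Q_iMQ_j=0$ whenever $|i-j|\ge2$. Hence

$$H^2M-2HMH+MH^2=\sum_{i,j}(h_i-h_j)^2Q_iMQ_j=\Pi_JM\Pi_J-\sum_{j=0}^JQ_jMQ_j .$$

The last sum is positive semidefinite. Fix a state $a$, choose $f(b)=P(b,x_a)$, and compare the $(a,a)$ entries:

$$2\sum_bH(a,b)^2\big(p_a-P(b,x_a)\big)\le\sum_b\Pi_J(a,b)^2P(b,x_a).$$

Now sum over $a$. On the left, the symmetry of $H$ allows us to replace $p_a$ by $p_b$. The difference $p_b-P(b,x_a)$ is zero for $a=b$ and at least $\gamma$ otherwise. On the right, $P(b,x_a)\le p_b$ and $\sum_a\Pi_J(a,b)^2=\Pi_J(b,b)$. ■

Informally, this explains the exponent. Suppose that the major probabilities are about $p$. Lemma 4 limits a steadily growing chain to about $\sqrt{p/\gamma}$ steps, and Lemmas 1 and 2 limit it to about $1/p$ steps. The smaller of these two numbers is at most $\gamma^{-1/3}$.

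### 3.3 Repeated indicators

**Proposition 1** *Let $V$ be the response space of a table with margin $\gamma$. If $t\ge3$ is an integer and $\gamma t^3>3/2$, then $V^{2t-1}=\mathbb R^S$.*

**Proof** Otherwise, choose a nonzero $c$ orthogonal to $V^{2t-1}$ with minimal support, and restrict everything to this support, which we again call $S$. Since $c\perp1$, we have $|S|\ge2$, so $v=\dim V\ge2$.

No $V^j$ with $j\le2t-1$ splits. Indeed, $1_TV^j\subseteq V^j$ implies $1_TV^{2t-1}\subseteq V^{2t-1}$, and then $1_Tc$ contradicts the minimality of $c$. Lemma 2 therefore gives $\dim V^j\ge1+j(v-1)$.

Put $D=\operatorname{diag}(\operatorname{sign}c)$ and $E_j=\sqrt{|c|}\,V^j$. Then $E_i\perp DE_j$ whenever $i+j\le2t-1$. Consequently, multiplication by $V$ maps each member of the chain

$$E_0\subseteq\dots\subseteq E_{t-1}\subseteq(DE_{t-1})^\perp\subseteq\dots\subseteq(DE_0)^\perp\subseteq\mathbb R^S$$

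into the next.

Let $K$ be the sum of the projections onto $E_0,\dots,E_{t-1}$. For this chain, $H=t\,\mathrm{Id}+K-DKD$. The matrix $K-DKD$ has zero diagonal, and $K(DKD)=0$. Thus

$$\sum_{a\ne b}H(a,b)^2=2\operatorname{tr}K^2=2\sum_{i,j=0}^{t-1}\dim V^{\min(i,j)}\ge2\big(t^2+(v-1)B\big),$$

where $B=(t-1)t(2t-1)/6$. We have $t^2+B\ge t^3/3$, and $B\ge t^3/6$ for $t\ge3$. The last expression is therefore at least $vt^3/3$.

Lemmas 4 and 1 now give $2\gamma vt^3/3\le\sum_ap_a\le v$, contrary to $\gamma t^3>3/2$. ■

### 3.4 Arbitrary indicators

When the tables differ, the spaces $V_1\cdots V_j$ need not form a chain for any single response space. The next lemma, proved in Appendix A, shows that each indicator still makes a definite contribution, whatever preceded it. It has the form of the Brunn–Minkowski inequality in three dimensions.

**Lemma 5** *Let $V$ be the response space of a table with margin at least $\gamma$, and let $W\subseteq\mathbb R^S$ be any subspace containing $1$. If $\lambda(VW)\le1/2$, then*

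$$\lambda(VW)^{1/3}\ge\lambda(W)^{1/3}+\frac{\gamma^{1/3}}{24}. \tag{6}$$

**Proposition 2** *Indicators of one latent whose margins satisfy $\sum_j\gamma_j^{1/3}\ge39.2$ span that latent.*

**Proof** Suppose that the product of the response spaces of some group of indicators has density at most $1/2$. Then so does every partial product. Iterating (6) shows that, for this group, $\sum\gamma_j^{1/3}\le24\cdot2^{-1/3}<19.1$.

Now collect indicators until their cube roots first sum to at least $19.1$. This sum is less than $20.1$, so the cube roots of the remaining indicators also sum to at least $19.1$. Both groups have density above $1/2$, and Lemma 3 applies. ■

## 4. Overview of identification

We begin with an example showing that the size of the margin matters. Let $L_1$ and $L_2$ take values in $\mathbb Z_7$, and give each two indicators with the table

$$P(a,x)=\tfrac17\big(1+\cos\tfrac{2\pi(x-a)}7\big).$$

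Its margin is about $0.054$. In model A, the latents are uniform and independent. In model B, $L_1$ is uniform and causes $L_2$, with

$$\Pr(L_2=b\mid L_1=a)=\tfrac17\big(1+\cos\tfrac{6\pi(b-a)}7\big).$$

This table has major value $b=a$ and the same margin. Both models satisfy all eight assumptions of Asbeh and Lerner (2016).

As a function of $b$, the product $P(b,x)P(b,y)$ contains only the frequencies $0,\pm1,\pm2$, which are orthogonal on $\mathbb Z_7$ to $\pm3$. The two models therefore have the same observed distribution. So those eight assumptions alone do not allow any algorithm to detect the edge.

With enough indicators, the plan behind LPCC succeeds, provided that a cluster is understood as a mixture component rather than a set of data points. We first recover the clusters and then compare them in pairs.

### 4.1 Identification of the clusters

**Definition 5** *The clusters of a model are the product distributions in (2), one for each $\omega\in\Omega$, with weights $\pi(\omega)$. A model is resolved if the indicators of every latent can be divided into three nonempty groups, of which the first two each span the latent.*

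The next proof is the standard simultaneous diagonalization argument (Leurgans et al., 1993).

**Proposition 3** *Two resolved models with equal observed distributions have the same clusters and weights.*

**Proof** Mark the second model with tildes, and assume that $|\tilde\Omega|\le|\Omega|$. Let $I,I',I''$ be the unions over the latents of the three groups of the first model. Let $F$ and $F'$ be the tables of $O_I$ and $O_{I'}$ given $\omega$. Their column spaces contain every function $\prod_i1[\omega_i=a_i]$, so both have full row rank.

For a function $g$ of $O_{I''}$, put $D_g=\operatorname{diag}(\mathbb E[g\mid\omega])$. Equality of the observed distributions gives

$$F^\top\operatorname{diag}(\pi)D_gF'=\tilde F^\top\operatorname{diag}(\tilde\pi)\tilde D_g\tilde F'.$$

For $g=1$, the left side has rank $|\Omega|$. Hence $|\tilde\Omega|=|\Omega|$, $\tilde F=CF$ and $\tilde F'=C'F'$, with $C$ and $C'$ invertible. Cancelling $F$ and $F'$ yields

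$$\operatorname{diag}(\pi)=C^\top\operatorname{diag}(\tilde\pi)C',\qquad C'D_g=\tilde D_gC'.$$

The set $I''$ contains an indicator of every latent, so different $\omega$ give different distributions of $O_{I''}$. We can thus choose $g$ for which $D_g$ has distinct diagonal entries. Then each row of $C'$ has exactly one nonzero entry. This entry is one, because the rows of $F'$ and $\tilde F'$ sum to one.

After relabeling, $C'=\mathrm{Id}$. Then $C$ is diagonal, and row sums give $C=\mathrm{Id}$. Hence $\tilde\pi=\pi$, $\tilde F=F$, $\tilde F'=F'$ and $\tilde D_g=D_g$ for all $g$. ■

### 4.2 Identification of the latents by pairwise comparison

The following rule is the one by which Asbeh and Lerner (2016) define their maximal sets of observed variables. They apply it to one cluster per configuration of the exogenous latents. Applied to all clusters, it is valid for every structural graph.

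**Proposition 4** *Two observed variables have the same parent if and only if, in every pair of clusters, their most probable values either both change or both stay the same. Consequently, the clusters and weights determine the model.*

**Proof** By Assumption 3, the most probable value of $O_j$ changes between $\omega$ and $\omega'$ exactly when $\omega_{i(j)}\ne\omega'_{i(j)}$. Two variables thus always change together exactly when their parents induce the same partition of $\Omega$. By Assumption 2, this means that the parents coincide.

This identifies the latents and their indicators. The states of a latent are the classes of its partition, the weights give $\pi$, and the marginals of the clusters give the tables. ■

We can now state the main result.

**Theorem 1** *Consider models satisfying Assumptions 1–3 in which every latent meets at least one of the following conditions:*

1. *The margins of its indicators satisfy $\sum_j\gamma_j^{1/3}\ge81$; or*
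2. *For some integer $t\ge3$, it has $4t-1$ indicators with a common table of margin greater than $3/(2t^3)$.*

*Any two such models with equal observed distributions are the same. Within this class, the observed distribution therefore determines the number of latents, their indicators, their cardinalities, all tables and $\pi$. Under faithfulness, it determines the pattern of the structural graph.*

**Proof** Under the first condition, collect indicators until their cube roots first sum to at least $39.2$, and then form a second group in the same way. Each group has sum below $40.2$, so both can be formed and at least one indicator remains. Both groups span the latent by Proposition 2.

Under the second condition, form two groups of $2t-1$ indicators and use Proposition 1.

In either case the models are resolved, and Propositions 3 and 4 apply. ■

### 4.3 Necessity of the cube root

With fewer indicators, the observed distribution may reveal nothing about the structural graph. The construction below recalls that of Minsky and Papert (1969), where the exponent $1/3$ also arises from a one-parameter family with alternating signs.

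**Theorem 2** *For all $m,n\ge1$, there is a single observed distribution with the following property. Every DAG on $n$ latents is the faithful structural graph of a model that generates this distribution, satisfies Assumptions 1–3, and has $m$ indicators per latent. All indicators in all these models have the same table, whose margin is at least $2/(m+1)^3$.*

**Proof** Let $k=2m+2$, and on $\mathbb Z_k$ put

$$P(a,x)=\tfrac1k\big(1+\cos\tfrac{2\pi(x-a)}k\big).$$

The major value of $a$ is $a$. By concavity, $\sin(\pi/k)\ge2\sqrt2/k$ for $k\ge4$. The margin is therefore $2\sin^2(\pi/k)/k\ge16/k^3=2/(m+1)^3$.

A product of $m$ columns of $P$ contains only the frequencies $-m,\dots,m$. It is thus orthogonal to $(-1)^a$, which has frequency $m+1$. Hence $m$ indicators have the same distribution $\nu$ whether their latent is uniform on the even states or uniform on the odd states.

Given a DAG, choose binary variables $\sigma_1,\dots,\sigma_n$ with a strictly positive distribution that is Markov and faithful to it. Almost every parameter value gives such a distribution (Meek, 1995). Put $L_i=\sigma_i+2U_i$, where the $U_i$ are uniform on $\{0,\dots,m\}$ and independent of each other and of $\sigma$.

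The variable $L_i$ encodes the pair $(\sigma_i,U_i)$, so $L$ has the same conditional independence relations as $\sigma$. It also has full support, which gives Assumption 2. Given any value of $\sigma$, the observed distribution is $\nu^{\otimes n}$, which does not depend on the DAG. ■

Theorems 1 and 2 prove (1). The lower bound holds even when the measurement model is known and only the pattern is sought. In condition 1 of Theorem 1, the exponent $1/3$ cannot be lowered, whatever constant replaces 81.

### 4.4 Identification from small marginal tables

There may be exponentially many clusters, but they need not be listed. The following is proved in Appendix A.

**Proposition 5** *Under Assumptions 1–3, suppose that all margins are at least $\gamma$ and that each latent has at least $2r+1$ indicators, where $r=\lceil40\gamma^{-1/3}\rceil$. Then the measurement model can be computed from marginal tables of at most $(r+1)^2$ observed variables. The joint distribution of any $s$ latents can then be computed from a table of $sr$ observed variables.*

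For a fixed margin and a faithful structural graph of bounded degree, we may now run the PC algorithm (Spirtes et al., 2000). The pattern is obtained by linear algebra on exact marginal tables whose number and size are polynomial in $N$ and in the observed cardinalities.

### 4.5 Comparison with rank criteria and with clustering

Block-diagonal copies of (3) give tables with margin $1/7$, Kruskal rank two and arbitrarily many states $k$. Kruskal's criterion then asks for $2k-1$ repeated indicators, whereas Theorem 1 needs eleven.

The stronger criterion of Lovitz and Petrov (2023) asks that

$$\sum_j(\dim V_j|_T-1)\ge2|T|-1\quad\text{whenever }|T|\ge2.$$

By Lemma 1, each term is at least $\gamma|T|/2$, so $\lceil4/\gamma\rceil$ indicators satisfy it. This is nearly the limit of that criterion. On $\{\pm1\}^d$, the table $P(a,x)=2^{-d}(1+\langle a,x\rangle/d)$ has rank $d+1$ and margin $\gamma=2^{1-d}/d$. The criterion then requires $(2^{d+1}-1)/d$ repetitions, which is of order $1/(\gamma\log^2(1/\gamma))$. Applying it to groups of indicators requires the ranks of their joint tables, and those ranks are what Section 3 supplies.

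Finally, take a uniform binary latent whose $m$ indicators each report it correctly with probability $(1+\gamma)/2$. The two clusters have Hellinger affinity $(1-\gamma^2)^{m/2}$, so their total variation distance is at most $\gamma\sqrt m$. Assigning data points to states with accuracy $3/4$ therefore needs $m\ge1/(4\gamma^2)$.

## 5. Discussion and Future Research

We have shown that:

1. Major values with a margin can replace rank conditions, and the number of indicators needed is then independent of the cardinalities;
2. This number is $\Theta(\gamma^{-1/3})$, both for the parameters and for the pattern, whether or not the indicators share a table; and
3. Once the clusters are identified as mixture components, pairwise comparison recovers the latents under any structural graph.

Several questions remain open:

1. *Sample size.* Our results concern the exact observed distribution. We do not bound the sample size needed near the threshold, and it may be very large.
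2. *The constant.* We did not optimize 81, so the first condition of Theorem 1 improves on bounds of order $1/\gamma$ only for small margins. For repeated indicators the gap is narrower. For odd $m\ge5$, Proposition 1 and Theorem 2 place the critical margin for spanning between $2/(m+1)^3$ and $12/(m+1)^3$.
3. *Infinitely many states.* The proofs use traces and dimensions. We do not know whether the exponent $1/3$ persists for countably infinite latents.

## Appendix A. Proofs of lemmas and propositions

We first prove the version of the Barthe–Forster rescaling that we need.

**Lemma 6** *Let $0\neq Z\subseteq\mathbb R^T$ satisfy $\dim Z[T']\le\beta|T'|$ for all $T'\subseteq T$. For every $\varepsilon>0$, there is a positive function $w$ such that all diagonal entries of the orthogonal projection onto $wZ$ are at most $\beta+\varepsilon$.*

**Proof** Let the columns of a matrix form a basis of $Z$, and denote its rows by $\varphi_a^\top$. For $u\in[0,\infty)^T$, put

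$$\Phi(u)=\log\det\sum_ae^{-u_a}\varphi_a\varphi_a^\top+(\beta+\varepsilon)\sum_au_a .$$

Choose a basis $B$ of the rows greedily, in increasing order of $u_a$. For $T_s=\{a:u_a>s\}$, equation (4) gives

$$|B\cap T_s|=\dim Z[T_s]\le\beta|T_s|.$$

Integrating over $s\ge0$ gives $\sum_{a\in B}u_a\le\beta\sum_au_a$.

By the Cauchy–Binet formula, the determinant is at least $\kappa\exp(-\sum_{a\in B}u_a)$, where $\kappa>0$ is the smallest square of a nonzero maximal minor. Hence $\Phi(u)\ge\log\kappa+\varepsilon\sum_au_a$, and $\Phi$ attains its minimum.

At a minimizer, all partial derivatives are nonnegative. With $w=e^{-u/2}$, the derivative in $u_a$ equals $\beta+\varepsilon$ minus the $a$th diagonal entry of the projection onto $wZ$. ■

**Lemma 5** *Let $V$ be the response space of a table with margin at least $\gamma$, and let $1\in W\subseteq\mathbb R^S$. If $\lambda(VW)\le1/2$, then $\lambda(VW)^{1/3}\ge\lambda(W)^{1/3}+\gamma^{1/3}/24$.*

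**Proof** Put $\lambda_0=\lambda(W)$, $U=VW$ and $\rho=\lambda(U)$.

*Step 1: Choosing a subspace of least growth.* Restrict everything to a set of states that attains the minimum in $\lambda(U)$, and call this set $S$. Then $\dim U=\rho|S|$ and $\dim W\ge\lambda_0|S|$. By (4),

$$\dim U[T]\le\rho|T|\quad\text{for all }T\subseteq S. \tag{7}$$

Among the nonzero subspaces $X$ with $VX\subseteq U$, choose one that maximizes $\dim X/\dim VX$ and, subject to this, has the smallest support. Write $1-\theta$ for the ratio, $d$ for $\dim X$ and $S_0$ for the support.

Since $W$ is a candidate, $\lambda_0\le(1-\theta)\rho$, and so $\lambda_0^{1/3}\le\rho^{1/3}-\theta\rho^{1/3}/3$. It therefore suffices to prove

$$\gamma\le512\,\rho\,\theta^3. \tag{8}$$

From now on, we regard $X$ and its products as subspaces of $\mathbb R^{S_0}$.

*Step 2: Bounding the major probabilities.* The space $VX$ does not split. Suppose that it did, along $T$. Then $X'=1_TX$ and $X''=1_{S_0\setminus T}X$ would be candidates, with $VX=VX'\oplus VX''$ and $X\subseteq X'\oplus X''$. One of them would have ratio at least $1-\theta$ and a smaller support.

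By (7), $1\le\dim VX\le\rho|S_0|$, so $|S_0|\ge2$. Lemmas 1 and 2 give

$$\gamma|S_0|\le\sum_{a\in S_0}p_a\le\dim V|_{S_0}\le2\big(\dim V|_{S_0}-1\big)\le2\theta\dim VX. \tag{9}$$

In particular, $\gamma\le2\theta\rho$. This shows that $\theta>0$, and it proves (8) when $\theta\ge1/16$.

Assume henceforth that $\theta<1/16$, and put $J=\lfloor1/(4\theta)\rfloor$. Then $J\ge4$, and hence $J\ge1/(5\theta)$.

*Step 3: Slow growth persists.* Put $X_j=V^jX$. Following Petridis (2012), we show that

$$\dim X_{j+1}\le\frac{\dim X_j}{1-\theta}.$$

Let $c_1,c_2,\dots$ be a basis of $V^j$. Put $R_i=c_1X+\dots+c_iX$, with $R_0=0$, and $Y_i=\{x\in X:c_ix\in R_{i-1}\}$. Then $\dim R_i-\dim R_{i-1}=d-\dim Y_i$.

We have $VR_i=VR_{i-1}+c_iVX$ and $c_iVY_i\subseteq VR_{i-1}$. By the choice of $X$, also $\dim VY_i\ge\dim Y_i/(1-\theta)$. Therefore

$$\dim VR_i-\dim VR_{i-1}\le\dim VX-\dim VY_i\le\frac{d-\dim Y_i}{1-\theta}.$$

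Summing over $i$ proves the claim. It follows that

$$\dim X_J\le\frac d{(1-\theta)^J}\le\frac d{1-J\theta}\le\frac{4d}3. \tag{10}$$

*Step 4: Removing the states on which $X_J$ concentrates.* Put $\beta=3\rho/2\le3/4$. Choose $B\subseteq S_0$ to maximize $\dim X_J[B]-\beta|B|$, and let $T=S_0\setminus B$. For $T'\subseteq T$, maximality gives

$$\dim\,(X_J|_T)[T']=\dim X_J[B\cup T']-\dim X_J[B]\le\beta|T'|. \tag{11}$$

Comparison with the empty set gives $\dim X_J[B]\ge\beta|B|$, while (7) gives $\dim X[B]\le\rho|B|$. The quotient $X_J[B]/X[B]$ embeds in $X_J/X$, so (10) implies $(\beta-\rho)|B|\le d/3$. Thus $\dim X[B]\le\rho|B|\le2d/3$, and by (4),

$$\dim X|_T\ge d/3. \tag{12}$$

*Step 5: Applying Lemma 4.* Fix $0<\varepsilon<1/4$. By (11) and Lemma 6, there is a positive $w$ on $T$ such that the projection onto $w\,X_J|_T$ has all diagonal entries at most $\beta+\varepsilon$.

The spaces $Z_j=w\,X_j|_T$ form a chain as in Lemma 4, for the table restricted to $T$. Put $\ell_j(a)=\Pi_j(a,a)$. These numbers are nondecreasing in $j$ and at most $\beta+\varepsilon$. Since $\Pi_i\Pi_j=\Pi_{\min(i,j)}$,

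$$\sum_{a\ne b}H(a,b)^2=\sum_{a\in T}\sum_{i,j<J}\ell_{\min(i,j)}(a)\big(1-\ell_{\max(i,j)}(a)\big)\ge J^2(1-\beta-\varepsilon)\dim Z_0 .$$

By (9), the right side of (5) is at most $(\beta+\varepsilon)\cdot2\theta d/(1-\theta)$. Using (12) and letting $\varepsilon\to0$, we obtain

$$2\gamma J^2\cdot\frac14\cdot\frac d3\;\le\;\frac{3\rho}2\cdot2\theta\cdot\frac{16d}{15}.$$

Since $J\ge1/(5\theta)$, this gives $\gamma\le480\rho\theta^3$, which proves (8). ■

**Proof of Proposition 5** By Proposition 2, any $r$ indicators of a latent span it. For a set $I$ of observed variables, let $V_I\subseteq\mathbb R^\Omega$ be the column space of the table $F_I$ of $O_I$ given $\omega$. For disjoint $I$ and $I'$, the joint table of $O_I$ and $O_{I'}$ is $F_I^\top\operatorname{diag}(\pi)F_{I'}$. Its rank, $\operatorname{rk}(I,I')$, depends only on $V_I$, $V_{I'}$ and $\pi$. It equals $\dim V_I$ whenever $V_I\subseteq V_{I'}$.

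For $|I|=r$ and $j\notin I$, say that $I$ *absorbs* $j$ if $V_jV_I=V_I$. This holds if and only if

$$\operatorname{rk}(I\cup\{j\},I')=\operatorname{rk}(I,I')$$

for every set $I'$ of at most $r(r+1)$ other variables. Necessity is immediate. For sufficiency, let $I'$ contain $r$ unused indicators of each parent of $I\cup\{j\}$. The two ranks are then $\dim V_jV_I$ and $\dim V_I$. Absorption can thus be decided from tables of at most $(r+1)^2$ variables.

We claim that $j$ and $j'$ have the same parent exactly when they are absorbed by the same sets $I$, among those containing neither.

The space $V_j$ separates the states of the parent of $j$, so it generates the algebra of all functions of that parent. The set $I$ absorbs $j$ exactly when $V_I$ is stable under this algebra. Variables with the same parent are therefore absorbed together.

If the parents differ, Assumption 2 lets us suppose that the parent of $j'$ is not a function of the parent of $j$. Then $r$ siblings of $j$ absorb $j$ but not $j'$. This proves the claim and identifies the indicators of each latent.

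Next, the diagonalization in Proposition 3, applied to $2r+1$ indicators of one latent, gives its states and the tables of these indicators. Since $r$ of them span the latent, each state $a$ has a function $g_{i,a}$ of these $r$ indicators with $\mathbb E[g_{i,a}\mid L_i]=1[L_i=a]$. For any further indicator $O_j$ of $L_i$, and any set $A$ of latents, conditional independence gives

$$\Pr(L_i=a,\,O_j=x)=\mathbb E\big[g_{i,a}1[O_j=x]\big],\qquad\Pr(L_i=a_i\text{ for }i\in A)=\mathbb E\prod_{i\in A}g_{i,a_i}.$$

These formulas supply the remaining tables and the latent marginals. ■

## Appendix B. The assumptions and the effect of violating them

| Assumption | Role | If violated |
|---|---|---|
| 1: pure, finite model | Gives the mixture (2) and finite dimensions. | Not studied here. |
| 2: no duplicate latents | Lets pairwise comparison distinguish the latents. | A latent can be replaced by two copies that divide its indicators, so the number of latents is undetermined. |
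| 3: distinct major values | Gives Lemmas 1 and 4 and Proposition 4. | States may have identical rows, so the cardinalities are undetermined. |
| Enough indicators | Makes the model resolved. | Every DAG can fit the same distribution (Theorem 2). |
| Faithfulness | Used only to pass from $\pi$ to the pattern. | The measurement model and $\pi$ are still identified. |

## References

E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132, 2009.

N. Asbeh and B. Lerner. Learning latent variable models by pairwise cluster comparison: Part I – Theory and overview. *Journal of Machine Learning Research*, 17:1–52, 2016.

F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134:335–361, 1998.

Z. Chen, R. Cai, F. Xie, J. Qiao, A. Wu, Z. Li, Z. Hao, and K. Zhang. Learning discrete latent variable structures with tensor rank conditions. arXiv:2406.07020, 2024.

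H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.

S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.

Y. Gu. Blessing of dependence: Identifiability and geometry of discrete models with multiple binary latent variables. *Bernoulli*, 31, 2025.

Y. Hu. Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics*, 144:27–61, 2008.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Learning latent causal graphs via mixture oracles. In *Advances in Neural Information Processing Systems 34*, 2021.

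J. B. Kruskal. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138, 1977.

C. Lecouvey. Plünnecke and Kneser type theorems for dimension estimates. *Combinatorica*, 34:331–358, 2014.

S. Lee and Y. Gu. On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410, 2025.

S. E. Leurgans, R. T. Ross, and R. B. Abel. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14:1064–1083, 1993.

B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 11, 2023. arXiv:2103.15633.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 1995.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

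D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Transactions on Information Theory*, 61:4928–4937, 2015.

G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 32:721–733, 2012.

N. D. Sidiropoulos and R. Bro. On the uniqueness of multilinear decomposition of N-way arrays. *Journal of Chemometrics*, 14:229–239, 2000.

R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning the structure of linear latent variable models. *Journal of Machine Learning Research*, 7:191–246, 2006.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

B. Tahmasebi, S. A. Motahari, and M. A. Maddah-Ali. On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444, 2018.

H. Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34:1265–1269, 1963.

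R. A. Vandermeulen and R. Saitenmacher. Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164, 2022.

R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47:2704–2733, 2019.

W. Zhang, Y. Wang, and Y. Gu. Discrete causal representation learning. arXiv:2603.25017, 2026.
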